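# When Finitely Many Applications of the Closed World Assumption Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loyer and Straccia obtain the well-founded model of a logic program in rounds. Each round extracts the falsehood licensed by the closed world assumption and closes it under the Kripke-Kleene semantics. We ask how many rounds a finite ground program needs when its truth values are intervals in $[0,1]$ and its connectives are monotone real functions.

For connectives definable in an o-minimal structure, such as semialgebraic ones, finitely many rounds suffice if the connectives on positive loops satisfy a local condition. Among continuous definable connectives the condition is exact: any that violates it yields, together with unary connectives, a program needing infinitely many rounds. Product, probabilistic sum, means, the Łukasiewicz connectives and minimum satisfy the condition, while maximum does not. For programs of size $n$ built from products, probabilistic sums and means, the worst-case number of rounds is $2^{\Theta(n)}$. With continuous concave recursion it is at most $n+1$.

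## 1 Introduction

The *well-founded semantics* [20] combines two kinds of inference. The rules propagate what is already known, and the *Closed World Assumption* (CWA) makes false those atoms that could only be derived from one another. Fitting [7] extended the semantics to bilattices, and Loyer and Straccia [15] separated the two kinds of inference in that setting. They defined the *support* $s_{\mathcal P}(I)$, the greatest amount of falsehood that CWA can safely add to an interpretation $I$. They then proved that the stable models are the fixed-points of

$$\Phi'_{\mathcal P}(I)=KK(\mathcal P\oplus s_{\mathcal P}(I)),$$

where $KK$ is the Kripke-Kleene semantics. One application of $\Phi'_{\mathcal P}$, which we call a *round*, consults CWA once and then draws every consequence that the rules allow. Iterating rounds, transfinitely if necessary, gives the well-founded model.

It is natural to ask how often CWA has to be consulted. For a finite ground classical program, each productive round settles a new atom. This argument fails in reasoning under uncertainty, where atoms receive degrees or intervals and rules use operations such as product and probabilistic sum [13, 14]. An interval can shrink forever, and Fitting's stability operator needs infinitely many steps already on a one-rule program.

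Earlier termination results for such programs concern the iteration of the immediate consequence operator [4, 13]. Closer in spirit are methods for stochastic games that iterate upper bounds and lower them when they justify one another in a circle [9]. Baldan, Eggert, König and Padoan [1] give a general way of escaping such spurious fixed-points for non-expansive maps. Nested fixed-points of products, probabilistic sums and means occur in Mio's probabilistic $\mu$-calculus [17]. Passing to the least fixed-point above a given point is a primitive of the unary $\mu$-calculus of Niwiński, Parys and Skrzypczak [18]. To our knowledge, none of this work bounds the number of rounds of $\Phi'_{\mathcal P}$ or determines which connectives keep it finite.

Our aim is to do both, for finite ground programs over the bilattice of intervals. We call a connective *tame* if it is definable in a fixed o-minimal structure. We call it *admissible* if, roughly, arguments that can be weakened without effect all along a sequence of growing falsehood can still be weakened at its limit. We prove the following.

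1. A tame program whose positive loops pass only through admissible connectives reaches its well-founded model in finitely many rounds (Theorem 3.8). The remaining connectives may be discontinuous, and may occur in recursion through negation.
2. Every continuous tame connective that is not admissible gives, together with continuous tame unary connectives, a program that needs infinitely many rounds (Theorem 3.9).
3. Every continuous tame t-norm is admissible. A continuous tame t-conorm is admissible exactly when it has finitely many idempotents (Theorem 3.10). Among these operations, the only obstruction is a disjunction that behaves like maximum on an interval.
4. With continuous concave recursion, a program of size $n$ needs at most $n+1$ rounds (Theorem 3.13). For programs built from products, probabilistic sums and means, the worst case is $2^{\Theta(n)}$ (Theorem 3.14).

Two points of scope should be kept in mind. A single round is itself a limit computation, so we count appeals to CWA and not arithmetic operations. Also, several rules with the same head must be joined by a connective, and that connective counts. It is maximum in [15], while the framework of [13] also allows, for instance, probabilistic sum.

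The proofs borrow some classical ideas. Moving one solution until it touches another is the sliding method for differential equations [2], and the strict comparison in Appendix A is standard for monotone dynamical systems [8]. The concave case uses Krasnosel'skii's uniqueness argument [11]. Chebyshev polynomials are a well-known source of short computations with many real zeros [3].

Section 2 fixes the setting. Section 3 contains the results, and Section 4 summarizes them. The exponential bounds are proved in the appendix.

## 2 Preliminaries

### 2.1 Lattices and tame functions

We order $[0,1]^m$ componentwise and write $z\ll z'$ if $z_i<z'_i$ for all $i$. For a set $D$ of coordinates, $\bar D$ is its complement, $z_D$ is the restriction of $z$, and $\mathbf 1_D$ is the indicator vector.

A point $z$ is *post-fixed* for a monotone map $\Gamma$ if $z\le\Gamma(z)$. By the Knaster-Tarski theorem [19], $\mathrm{gfp}\,\Gamma$ is the greatest post-fixed point, and $\mathrm{lfp}\,\Gamma$ is the least $z$ with $\Gamma(z)\le z$.

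Fix an *o-minimal* expansion of the real field, that is, one whose definable subsets of $\mathbb R$ are finite unions of points and intervals. Sets and functions definable in it, with parameters, are called *tame*. The reader may take tame to mean semialgebraic. One may also include the exponential function and all functions analytic on a neighbourhood of a cube, restricted to that cube [6]. Anything first-order definable from tame objects is tame.

**Theorem 2.1 ([5, Chapters 3 and 6]).**

1. *A tame function $(0,1)\to\mathbb R$ is continuous, and either constant or strictly monotone, on some final segment $(a,1)$.*
2. *If $X$ is tame and $x\notin X$ lies in its closure, there is a continuous tame curve $\gamma\colon(0,1)\to X$ with $\gamma(\theta)\to x$ as $\theta\to1$.*

### 2.2 The bilattice of intervals

Truth values are pairs $\langle x,y\rangle\in[0,1]^2$, read as a lower and an upper bound. We call $x$ the *truth* and $1-y$ the *falsity* of the pair. In these coordinates the knowledge order is componentwise, its join $\oplus$ is the componentwise maximum, and negation exchanges truth and falsity. The constants $\mathtt t$ and $\mathtt f$ are $\langle1,1\rangle$ and $\langle0,0\rangle$.

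A *connective* is a pair $g=\langle g^-,g^+\rangle$ of monotone functions $[0,1]^r\to[0,1]$. The first acts on lower bounds and the second on upper bounds. Constants are connectives with $r=0$, and a single function $g$ stands for $\langle g,g\rangle$. The falsity of the result is computed from the falsities of the arguments by the *falsity function*

$$\hat g(f_1,\dots,f_r)=1-g^+(1-f_1,\dots,1-f_r).$$

| Connective | Definition | Falsity function |
|---|---|---|
| $\wedge$ | $\min$ | $\max$ |
| $\vee$ | $\max$ | $\min$ |
| $\oplus$ | $\langle\max,\min\rangle$ | $\max$ |
| $\otimes$ | $\langle\min,\max\rangle$ | $\min$ |
| product | $ab$ | $a\sqcup b$ |
| probabilistic sum | $a\sqcup b=a+b-ab$ | $ab$ |
| weighted mean | $\sum\lambda_ia_i$, where $\lambda_i\ge0$, $\sum\lambda_i=1$ | the same mean |

### 2.3 Logic programs

A *formula* is built from literals by connectives. A *program* $\mathcal P$ is a finite set of ground rules $A\leftarrow\varphi$, exactly one for each atom $A$. It is *tame* if its connectives are.

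A program is *flat* if each body is one connective, possibly the identity, applied to literals. Any program can be flattened by giving names to its subformulae. The following notions always refer to the flattened program.

- The *size* is the number of atoms.
- The *positive dependency graph* has an edge from $A$ to each atom that occurs unnegated in the body of $A$.
- A *loop atom* is an atom on a cycle of this graph. The connective in its rule is a *loop connective*.

### 2.4 Semantics of logic programs

An interpretation of $n$ atoms is a point $z=(t,f)\in[0,1]^{2n}$ listing their truths and falsities. We write $T$ and $F$ for these two sets of coordinates, and identify $F$ with the set of atoms.

The immediate consequence operator $\Phi=(\Phi_T,\Phi_F)$ evaluates the rule bodies. It is monotone, and its fixed-points are the *cl-models*. Put

$$H(f)=\mathrm{lfp}\,\Phi_T(\cdot,f),\qquad G(t)=\mathrm{gfp}\,\Phi_F(t,\cdot).$$

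Negative literals are the only source of falsities in $\Phi_T$ and of truths in $\Phi_F$. Fitting's stability operator [7] therefore takes the form

$$\Psi'(t,f)=(H(f),G(t)).$$

Its least fixed-point is the *well-founded model* $WF(\mathcal P)$.

**Definition 2.2 (support [15]).** An interpretation $J=(0,f')$ is *safe* for $z$ if $J\le\Phi(z\oplus J)$. The *support* $s_{\mathcal P}(z)$ is the greatest safe interpretation. A cl-model $z$ is *supported* if $s_{\mathcal P}(z)\le z$. Finally,

$$\Phi'(z)=\mathrm{lfp}\,\bigl(w\mapsto\Phi(w)\oplus s_{\mathcal P}(z)\bigr).$$

Both $s_{\mathcal P}$ and $\Phi'$ are monotone. We abbreviate $u(z)=z\oplus s_{\mathcal P}(z)$.

## 3 Counting applications of the closed world assumption

The argument has three parts. (i) We describe a round as a move from one cl-model to the next. (ii) We determine which connectives allow infinitely many moves. (iii) We count the moves for two classes of programs.

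**Definition 3.1 (stages and rank).** The *stages* of $\mathcal P$ are $z^0=0$ and $z^{k+1}=\Phi'(z^k)$. Its *rank* is the least $k\ge1$ with $z^{k+1}=z^k$. The rank is infinite if there is no such $k$.

### 3.1 Stages

The language of [15] has only the lattice connectives, so we verify what we need for arbitrary ones.

**Lemma 3.2.**

1. *If $z=(t,f)$ is post-fixed for $\Phi$, then $u(z)=(t,G(t))$. This is the greatest post-fixed point with truth part $t$.*
2. *The stage $z^{k+1}$ is the least cl-model above $u(z^k)$.*
3. *For $k\ge1$ the following are equivalent: $z^{k+1}=z^k$; $z^k$ is supported; $z^k=WF(\mathcal P)$.*

*Proof.* 1. If $(0,f')$ is safe, then $f\oplus f'$ is post-fixed for $\Phi_F(t,\cdot)$, so $f'\le G(t)$. Since $f\le G(t)$, the interpretation $(0,G(t))$ is itself safe. Thus $u(z)=(t,G(t))$. This point is post-fixed because $t\le\Phi_T(t,f)\le\Phi_T(t,G(t))$, and it is greatest by the definition of $G$.

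2. Assume inductively that $z^k$ is post-fixed. The stages are non-decreasing, so $z^{k+1}\ge u(z^k)$. Hence
$$\Phi(z^{k+1})\ge\Phi(u(z^k))\ge u(z^k)\ge s_{\mathcal P}(z^k),$$
and $z^{k+1}=\Phi(z^{k+1})\oplus s_{\mathcal P}(z^k)=\Phi(z^{k+1})$. Every cl-model above $u(z^k)$ is a fixed-point of $w\mapsto\Phi(w)\oplus s_{\mathcal P}(z^k)$, so it lies above $z^{k+1}$.

3. The first two conditions are equivalent by Point 2. The well-founded model is a cl-model satisfying $f=G(t)$. It is therefore supported, and by induction it lies above every stage. If $z^k=(t,f)$ is supported, then $G(t)=f$ and $H(f)\le t$. So $\Psi'(z^k)\le z^k$, which gives $WF(\mathcal P)\le z^k$. ∎

**Example 3.3 (running example).** Consider the programs

$$\mathcal P_1:\ p\leftarrow\mathrm{mean}(p,\tfrac12\cdot\neg p),\qquad\qquad \mathcal P_2:\ p\leftarrow p\vee(\tfrac12\cdot\neg p).$$

For both, $\Psi'$ maps $\langle x,y\rangle$ to $\langle\frac{1-y}2,\frac{1-x}2\rangle$. They have the same stable models, and their well-founded model is $\langle\frac13,\frac13\rangle$. The $k$-th iterate of $\Psi'$ from $\langle0,1\rangle$ has width $2^{-k}$, so no finite iterate reaches that model.

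The program $\mathcal P_1$ has only one cl-model, so its rank is 1. The stages of $\mathcal P_2$ satisfy $y_{k+1}=(1-x_k)/2$ and $x_{k+1}=(1+x_k)/4$, with $x_0=0$. Its rank is infinite.

**Lemma 3.4.** *The rank is unchanged if some occurrences of a subformula $\psi$ are replaced by a new atom $A$ with the rule $A\leftarrow\psi$.*

*Proof.* The new cl-models are the old ones, extended by the value of $\psi$. Since $A$ is never negated, the new fixed-points of $\Phi_F(t,\cdot)$ are likewise the old ones, extended by the falsity of $\psi$. These extensions preserve and reflect the order.

Suppose that the $k$-th stages agree on the old atoms. By monotonicity of $\psi$, an extended cl-model lies above the new $u(z^k)$ exactly when its restriction lies above the old one. By Lemma 3.2 and induction, each new stage with $k\ge1$ is the extension of the old stage. ∎

The remaining lower bounds all use programs of one shape.

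**Lemma 3.5.** *Let $\mathcal P=\{p\leftarrow\varphi,\ q\leftarrow\neg p\}$, where the only literals in $\varphi$ are $p$ and $\neg q$. Let $B(t,f)$ be the falsity of $\varphi$ when $\neg q$ has falsity $t$ and $p$ has falsity $f$. Put*
$$G_B(t)=\max\{f: B(t,f)\ge f\}.$$
*Then the falsity $a_k$ of $p$ at stage $k$ satisfies $a_0=0$ and*
$$a_{k+1}=\min\{a\ge G_B(a_k): B(a,a)=a\}.$$

*Proof.* The operator $\Phi$ acts separately on the pairs of coordinates $(t_q,f_p)$ and $(t_p,f_q)$. On the first it is $(t,f)\mapsto(f,B(t,f))$, whose fixed-points are the pairs $(a,a)$ with $B(a,a)=a$. Now apply Lemma 3.2, noting that $G_B(a_k)\ge a_k$. ∎

### 3.2 Admissible connectives

In $\mathcal P_2$, at every stage $k\ge1$, the falsity of the second disjunct could be lowered a little without changing the falsity of the body. At the limit this is no longer so. We show that such a loss of slack is what allows a tame program to have infinite rank.

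**Definition 3.6 (slack).** Let $h\colon[0,1]^r\to[0,1]$ be monotone and $D\subseteq\{1,\dots,r\}$. Then $h$ has *$D$-slack at $z$* if, for some $\varepsilon>0$,
$$z-\varepsilon\mathbf 1_D\in[0,1]^r\quad\text{and}\quad h(z-\varepsilon\mathbf 1_D)=h(z).$$
The function $h$ is *slack-closed* if, for every $D$, having $D$-slack at all points of a non-decreasing sequence implies having $D$-slack at its limit. A connective is *admissible* if its falsity function is slack-closed.

The function $\min$ has $\{2\}$-slack at $(a,b)$ for $a<b$, but not at $(b,b)$. Hence $\vee$ and $\otimes$ are not admissible.

**Lemma 3.7.** *A continuous connective $g$ is admissible in each of the following cases:*

1. *$g$ is tame and unary;*
2. *$g^+$ is analytic on a neighbourhood of the cube;*
3. *$g^+$ is concave.*

*Proof.* Put $h=\hat g$. In Case 1, $h$ is constant or strictly increasing just to the left of any $z>0$. If points with $\{1\}$-slack approach $z$ from the left, it is constant there. By continuity it then has $\{1\}$-slack at $z$.

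In the other cases, $D$-slack at $z$ implies
$$h(0_D,z_{\bar D})=h(z).\tag{1}$$
In Case 2 this holds because $h(\cdot,z_{\bar D})$ is analytic and constant on a box with non-empty interior. In Case 3, $h$ is convex and non-decreasing on the segment from $(0_D,z_{\bar D})$ to $z$. It is constant near the upper end, and hence on the whole segment.

Equation (1) passes to limits. The limit of a non-decreasing sequence of points with $D$-slack has positive $D$-coordinates, so (1) gives $D$-slack there. ∎

Thus product, probabilistic sum, means, $\wedge$ and $\oplus$ are admissible.

**Theorem 3.8 (finiteness).** *Let $\mathcal P$ be a tame program whose loop connectives are admissible. Then $\mathcal P$ has finite rank. In particular, $WF(\mathcal P)=(\Phi')^k(0)$ for some integer $k$.*

*Proof.* By Lemma 3.4 we may assume that $\mathcal P$ is flat. For $i\in F$, the function $\Phi_i$ is a falsity function applied to a list of coordinates. It has $D$-slack at $z$ exactly when the $D$-coordinates of $z$ are positive and that falsity function has slack in the positions filled from $D$. So $\Phi_i$ is slack-closed for every loop atom $i$.

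Suppose that the rank is infinite. Then $z^k\ne u(z^k)\le z^{k+1}$ for all $k\ge1$. Let $z^*=\lim_k z^k$, and note that $\Phi(z^*)\ge z^*$ by monotonicity. The set
$$K=\{i: z^k_i<z^*_i\text{ for all }k\}$$
is non-empty, and the coordinates outside $K$ are eventually constant.

*(i) A curve of cl-models.* Let $X$ be the set of cl-models $z$ such that
$$u(z)\ne z,\qquad z_{\bar K}=u(z)_{\bar K}=z^*_{\bar K},\qquad u(z)_K\ll z^*_K .$$
This set is tame and contains all sufficiently late stages, but not $z^*$. By Theorem 2.1 there is a continuous tame curve $\gamma\colon(0,1)\to X$ tending to $z^*$. After passing to a final segment, each $\gamma_i$ with $i\in K$ is strictly increasing.

*(ii) Sliding along the curve.* For each $\theta$, let $\sigma(\theta)$ be the least parameter with
$$u(\gamma(\theta))\le\gamma(\sigma(\theta)).$$
By the definition of $X$ it exists and lies in $(\theta,1)$. By minimality and continuity, equality holds on a non-empty set $E(\theta)$ of coordinates in $K$. For $i\in E(\theta)$ we have $u(\gamma(\theta))_i>\gamma_i(\theta)$, so $E(\theta)\subseteq F$.

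Choose $\theta_j\to1$ such that $E(\theta_j)$ is a fixed set $E$ and $\sigma_j=\sigma(\theta_j)$ increases. Put
$$D=K\setminus E,\qquad v^j=u(\gamma(\theta_j)).$$
The points $v^j$ and $\gamma(\sigma_j)$ agree outside $D$, and $v^j$ is strictly smaller in each coordinate of $D$. By Lemma 3.2, for $i\in E$,
$$\Phi_i(v^j)=v^j_i=\gamma_i(\sigma_j)=\Phi_i(\gamma(\sigma_j)).\tag{2}$$
Hence $\Phi_i$ has $D$-slack at every $\gamma(\sigma_j)$.

*(iii) Finding a loop.* Restrict the positive dependency graph to $E$, and let $C$ be a strongly connected component with no outgoing edge. For $i\in C$, the function $\Phi_i$ involves no coordinate of $E\setminus C$.

Suppose that $C=\{i\}$ has no self-loop. Then $\Phi_i$ involves no coordinate of $E$ at all. For $\sigma<\sigma_j$ close to $\sigma_j$ we have $\gamma_D(\sigma)\ge v^j_D$, and (2) gives
$$\gamma_i(\sigma)=\Phi_i(\gamma(\sigma))\ge\Phi_i(v^j)=\gamma_i(\sigma_j).$$
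This contradicts the strict increase of $\gamma_i$. So every member of $C$ is a loop atom.

*(iv) The support reaches the limit on $C$.* The points $\gamma(\sigma_j)$ increase to $z^*$. By slack-closedness there is $\varepsilon>0$ with
$$\Phi_i(z^*-\varepsilon\mathbf 1_D)=\Phi_i(z^*)\ge z^*_i\qquad(i\in C).\tag{3}$$
Take $k\ge1$ so large that $z^k_{\bar K}=z^*_{\bar K}$ and $z^k_i\ge z^*_i-\varepsilon$ for all $i\in D$. Let $w$ be $z^k$ with its $C$-coordinates raised to $z^*_C$.

For $i\in C$, (3) gives $\Phi_i(w)\ge w_i$, since $\Phi_i$ ignores $E\setminus C$. For $i\notin C$ we have $\Phi_i(w)\ge\Phi_i(z^k)=w_i$. So $w$ is post-fixed and has the same truth part as $z^k$. By Lemma 3.2, $w\le u(z^k)\le z^{k+1}$. Thus $z^{k+1}_C=z^*_C$, contradicting $\emptyset\ne C\subseteq K$. ∎

### 3.3 The characterization

The behaviour of $\mathcal P_2$ can be reproduced with any continuous tame connective that loses slack.

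**Theorem 3.9 (characterization).** *For a set $\mathcal G$ of continuous tame connectives, the following are equivalent:*

1. *every member of $\mathcal G$ is admissible;*
2. *every tame program in which each loop connective belongs to $\mathcal G$ or is continuous and unary has finite rank.*

*Proof.* Point 1 implies Point 2 by Lemma 3.7 and Theorem 3.8.

Conversely, let $g\in\mathcal G$ be inadmissible and put $h=\hat g$. There are a set $D$ and a point $z^*$ without $D$-slack that is the limit of a non-decreasing sequence of points with $D$-slack. Lowering such a point by a small enough multiple of $\mathbf 1_D$ keeps its slack. Hence $(z^*,0)$ lies in the closure of the tame set
$$\{(z,\varepsilon):\ \varepsilon>0,\ \ \varepsilon\mathbf 1_D\le z\le z^*,\ \ z_D\ll z^*_D,\ \ h(z-\varepsilon\mathbf 1_D)=h(z)\}.$$
Choose a continuous tame curve $(\gamma(\theta),\varepsilon(\theta))$ in this set tending to $(z^*,0)$, and put $\gamma(1)=z^*$. On a final segment, every $\gamma_i$ is non-decreasing and $h\circ\gamma$ is constant or strictly increasing.

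If $h\circ\gamma$ were constant, then
$$h(z^*-\varepsilon(\theta)\mathbf 1_D)\ge h(\gamma(\theta)-\varepsilon(\theta)\mathbf 1_D)=h(z^*),$$
which is $D$-slack at $z^*$. So it is strictly increasing. Rescale a closed final segment to $[0,1]$. Let $\eta$ be the inverse of $h\circ\gamma$, extended by $0$ below and by $1$ above the range of $h\circ\gamma$. Define
$$B(t,f)=\eta\bigl(h(\gamma_D(t),\gamma_{\bar D}(f))\bigr).$$
The maps $\eta$ and $\gamma_i$ are falsity functions of continuous tame unary connectives. So $B$ comes from a program as in Lemma 3.5 that uses only $g$ and such connectives. Clearly $B(a,a)=a$ for all $a$.

Fix $t<1$. For $f>t$ close to $t$, continuity gives
$$\gamma_i(f)-\varepsilon(f)\le\gamma_i(t)\le\gamma_i(f)\qquad(i\in D),$$
and therefore $B(t,f)=f$. On the other hand, $B(t,1)=1$ would give $h(\gamma_D(t),z^*_{\bar D})=h(z^*)$, which is again $D$-slack at $z^*$.

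Hence $t<G_B(t)<1$ for all $t<1$. By Lemma 3.5, the sequence $a_{k+1}=G_B(a_k)$ is strictly increasing, and the rank is infinite. ∎

The unary connectives cannot be omitted from the construction. With only $\wedge,\vee,\otimes,\oplus$ and constants, all stages lie in a finite set.

We now apply the criterion to the standard conjunctions and disjunctions of many-valued logic. A *t-norm* is an associative, commutative, monotone operation on $[0,1]$ with unit $1$. A *t-conorm* is one with unit $0$.

We use the structure theorem for a continuous t-norm $*$ [10, Chapter 5]. Its idempotents form a closed set, and $x*y=\min(x,y)$ unless $x$ and $y$ lie in the same complementary interval $(a,b)$. On the square $[a,b]^2$ it is a rescaled Archimedean t-norm. In particular, it takes values in $[a,b]$ there, and lowering an argument strictly lowers any value greater than $a$. The dual statements hold for t-conorms.

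**Theorem 3.10.** *Every continuous tame t-norm is admissible. A continuous tame t-conorm is admissible if and only if it has finitely many idempotents.*

*Proof.* The falsity function $h$ of a t-norm is a t-conorm, and conversely. By tameness, the idempotents of $h$ form a finite union of points and intervals. So there are points $0=e_0<\dots<e_l=1$ such that $h$ is idempotent or Archimedean on each diagonal square of the resulting grid, and is a projection on every other rectangle.

Each coordinate of a non-decreasing sequence eventually stays, together with its limit, in $\{0\}$ or in one interval $(e_{i-1},e_i]$. Slack along the sequence and at its limit is therefore decided within one closed rectangle. Let $D\ne\emptyset$. There are four cases.

- Projections and $\max$ are slack-closed by Lemma 3.7.
- An Archimedean t-norm on $[a,b]^2$ has $D$-slack, at a point whose $D$-coordinates exceed $a$, exactly when its value is $a$. This passes to limits.
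- An Archimedean t-conorm on $[a,b]^2$ has $D$-slack at such a point $z$ exactly when $h(z-\varepsilon\mathbf 1_D)=b$ for some $\varepsilon>0$. This passes to all greater points of the square.
- The function $\min$ is not slack-closed on any square.

The last case occurs exactly when $h$ is a t-norm with an interval of idempotents. ∎

In particular, the Łukasiewicz connectives $\max(0,a+b-1)$ and $\min(1,a+b)$ are admissible. They can be mixed freely with product, probabilistic sum, means and $\wedge$, and the rank remains finite.

**Example 3.11 (tameness is needed).** Put $c_k=1-2^{-k}$ and $d_k=c_{k+1}-c_k$. Let $\beta$ be the increasing homeomorphism of $[0,1]$ that interpolates linearly between the values
$$\beta(c_k)=c_k,\qquad\beta(c_k+\tfrac14d_k)=c_k+\tfrac34d_k .$$
Being strictly increasing, $\beta$ is slack-closed. Thus $B(t,f)=\frac12(t+\beta(f))$ comes from continuous admissible connectives.

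The solutions of $B(a,a)=a$ are the $c_k$ and $1$. Moreover,
$$c_k+\tfrac14d_k\le G_B(c_k)\le\tfrac12(c_k+1)=c_{k+1}.$$
Lemma 3.5 gives $a_k=c_k$, so the rank is infinite.

### 3.4 Bounds on the rank

For a large class of programs, every productive round after the first makes a new atom completely false, as in the classical case.

**Definition 3.12 (concave recursion).** An argument of a flat rule is *recursive* if it is an unnegated atom in the same strongly connected component of the positive dependency graph as the head. A program has *concave recursion* if the following holds for each rule of its flattening, with connective $g$. Whenever the non-recursive arguments are fixed, $g^+$ is continuous and
$$g^+(\lambda a+(1-\lambda)b)\ge\lambda g^+(a)+(1-\lambda)g^+(b)\qquad(b\le a,\ 0\le\lambda\le1).$$

The condition holds for $\wedge$, probabilistic sum, Łukasiewicz sum and means. It also holds for products with at most one recursive factor. The next theorem does not require tameness.

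**Theorem 3.13.** *A program with concave recursion and $\ell$ loop atoms has rank at most $\ell+1$.*

*Proof.* Assume that the program is flat. Let $z=z^k$, with $k\ge1$, be unsupported. Choose a component $C$ of the positive dependency graph on which $u(z)$ and $z$ differ, and from which no other such component is reachable.

The rules of $C$ receive the same values from outside $C$ under $z$ and under $u(z)$. Fixing these values gives a continuous monotone map $\Gamma$ on the upper bounds of the atoms of $C$. It satisfies the inequality of Definition 3.12 in each coordinate.

Both $y=\mathbf 1-z_C$ and $y^*=\mathbf 1-u(z)_C$ are fixed-points of $\Gamma$. They differ, so $C$ consists of loop atoms. By the maximality in Lemma 3.2, $y^*$ is the least fixed-point, and hence $y^*=\lim_N\Gamma^N(0)$.

Suppose that $y^*_i>0$ whenever $y_i>0$. Then $\lambda=\min\{y^*_i/y_i: y_i>0\}$ lies in $(0,1)$. Induction on $N$ gives
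$$y^*\ge\Gamma^N(\lambda y)\ge\lambda y+(1-\lambda)\Gamma^N(0).$$
At an index $i$ attaining the minimum, this forces $\Gamma^N(0)_i=0$ for all $N$, contrary to $y^*_i>0$.

So some loop atom has a positive upper bound at stage $k$ and upper bound $0$ at stage $k+1$. This can happen at most $\ell$ times. ∎

Products of two recursive factors change the answer. Call a program *probabilistic* if its connectives are binary products, binary probabilistic sums, weighted means and constants.

**Theorem 3.14 (probabilistic programs).**

1. *A probabilistic program of size $n$ has rank at most $(4n+1)\,49^{2n}$, whatever its constants and weights.*
2. *For every $r\ge5$ there is a probabilistic program of size $O(r)$ whose rank exceeds $2^r/80$. Its only constants are $\mathtt t$ and $\mathtt f$, and its means are unweighted and have at most six arguments.*

*Hence the greatest rank of a probabilistic program of size at most $n$ is $2^{\Theta(n)}$.*

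The proof is given in Appendix A.

## 4 Conclusions

The operator of Loyer and Straccia separates the appeals to CWA from ordinary inference, and so allows them to be counted. For finite ground programs over intervals we have obtained the following picture.

| Programs of size $n$ | Number of rounds |
|---|---|
| no positive loops | $1$ |
| concave recursion | at most $n+1$ |
| probabilistic | $2^{\Theta(n)}$ in the worst case |
| tame, with admissible loop connectives | finite |
| one continuous tame inadmissible connective, with continuous tame unary ones | can be infinite |

Conjunction and disjunction behave differently. In a tame program, minimum can be added to the admissible connectives on a positive loop without losing finiteness. A single occurrence of maximum can make the rank infinite.

We leave two questions open. We do not know whether the rank in Theorem 3.8 is always bounded independently of the constants in the program. We also do not know whether the exponential lower bound holds without means.

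## A Proof of Theorem 3.14

### A.1 The upper bound

We use Milnor's bound [16]: a subset of $\mathbb R^l$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{l-1}$ connected components.

Let $\mathcal P$ be a flat probabilistic program with $n$ atoms. Each $\Phi_i$ is a constant, a weighted mean of coordinates, or the product or probabilistic sum of two coordinates.

**Lemma A.1.** *Let $R$ be an interval of positive integers on which the stages are distinct, and let $K$ be a set of coordinates. Suppose that, on $R$, the coordinates in $K$ lie in $(0,1)$ and all others are constant. Then $|R|\le49^{|K|}$.*

*Proof.* We use induction on $|K|$. The case $K=\emptyset$ is clear.

Substitute the constant coordinates into $\Phi$. On $(0,1)^K$, each $\Phi_i$ is either independent of a given $z_j$ or strictly increasing in it. For $i,j\in K$, draw an edge $i\to j$ in the second case. Let $C$ be a strongly connected component with no outgoing edge. Then $\Phi_C$ depends on $z_C$ only, and all $z^k_C$ with $k\in R$ lie in
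$$W=\{a\in(0,1)^C:\Phi_C(a)=a\}.$$
The set $W$ is the projection of the algebraic set in $\mathbb R^{2|C|}$ given by $\Phi_C(a)=a$ and $a_i(1-a_i)b_i^2=1$ for $i\in C$. By Milnor's bound it has at most $49^{|C|}$ components.

It suffices to show that $z^k_C$ takes at most $49^{|C|}$ values on $R$. Each value is taken on a subinterval, to which the induction hypothesis applies with $K\setminus C$.

*(i) Case $C\subseteq F$.* Let $k<l$ lie in $R$. Raising the $C$-coordinates of $z^k$ to $z^l_C$ gives a post-fixed point with the same truth part. By Lemma 3.2 it lies below $z^{k+1}$, so $z^l_C=z^{k+1}_C$. There are thus at most two values.

*(ii) Case $C\cap T\ne\emptyset$.* We first observe the following.

$(*)$ If $a\in W$ and $w\in(0,1)^C$ satisfy $w\le a$ and $w\le\Phi_C(w)$, then $w=a$ or $w\ll a$.

Indeed, if $w_i=a_i$, then $\Phi_i(w)\ge a_i=\Phi_i(a)\ge\Phi_i(w)$. So $w_j=a_j$ for every edge $i\to j$, and equality spreads through $C$.

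Let $k,k+1\in R$ with $z^k_C\ne z^{k+1}_C$, and put $w=u(z^k)_C$. By continuity, the iterates of $\Phi$ on $u(z^k)$ increase to $z^{k+1}$. They all agree with $z^k$ outside $K$. If $w$ were $z^k_C$, their $C$-coordinates would never change. Hence $w\ne z^k_C$.

The points $z^k_C\le w$ agree on a truth coordinate, so $(*)$ shows that $w\notin W$. As $w\le\Phi_C(w)$, a second use of $(*)$ gives
$$\{a\in W:w\le a\}=\{a\in W:w\ll a\}.$$
This set is both closed and open in $W$. For $l\in R$, it contains $z^l_C$ exactly when $l>k$. Distinct values of $z^k_C$ therefore lie in distinct components of $W$. ∎

Each of the $2n$ coordinates passes through $\{0\}$, $(0,1)$ and $\{1\}$ in this order, possibly skipping some. The distinct stages with $k\ge1$ thus split into at most $4n+1$ intervals to which Lemma A.1 applies. This proves Point 1.

### A.2 The lower bound

A *circuit* is a straight-line computation from $t,f,0,1$ using products, probabilistic sums and unweighted means of at most six arguments. Each gate is the falsity function of a probabilistic connective, and $0,1$ are the falsities of $\mathtt t,\mathtt f$. Unfolding a circuit for $B(t,f)$ gives a program as in Lemma 3.5. By Lemma 3.4, naming the gates gives a program of the same rank whose size is linear in that of the circuit.

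Let $\tau_M$ be the Chebyshev polynomial defined by $\tau_M(\cos\theta)=\cos M\theta$, so that $\tau_{2M}=2\tau_M^2-1$. Circuits compute only monotone functions. We therefore represent a small multiple of $\tau_M$ as the difference of two gates.

**Lemma A.2.** *Let $M=2^r$ with $r\ge1$. For some $\kappa>0$, a circuit of size $O(r)$ computes*
$$B(t,f)=f+\kappa f\Bigl[(1-f)\,\tau_M(f)-\frac M{16}(f-t)\Bigr].\tag{4}$$

*Proof.* Put $\varepsilon_0=\frac12$ and $\varepsilon_{j+1}=\varepsilon_j^2/6$. Starting from $x_0=f$ and $y_0=0$, define
$$\begin{aligned}
b_j&=\mathrm{mean}(x_j,y_j),\\
x_{j+1}&=\mathrm{mean}(x_j\sqcup y_j,\ b_jb_j,\ 0),\\
y_{j+1}&=\mathrm{mean}(x_jy_j,\ b_j\sqcup b_j,\ \varepsilon_j^2).
\end{aligned}$$
Write $x_j=b_j+w_j$ and $y_j=b_j-w_j$. Then
$$x_{j+1}=\tfrac13(2b_j+w_j^2),\qquad y_{j+1}=\tfrac13(2b_j-w_j^2+\varepsilon_j^2),$$
and so
$$b_{j+1}=\tfrac23b_j+\varepsilon_{j+1},\qquad w_{j+1}=\tfrac16(2w_j^2-\varepsilon_j^2).$$
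Since $b_0=w_0=f/2$, induction gives $w_j=\varepsilon_j\tau_{2^j}(f)$ and
$$x_r=\alpha f+\beta+\varepsilon_r\tau_M(f).$$
Here $\alpha=\frac12(\frac23)^r$, and $\beta$ is the value of $b_r$ at $f=0$.

Put $\lambda=M\varepsilon_r/16$. The numbers $\varepsilon_j$, $\alpha$ and $\beta$ are computed from $0$ and $1$ by $O(r)$ gates in total. So is $\lambda=\lambda_r$, through $\lambda_0=\frac1{32}$ and $\lambda_{j+1}=\lambda_j\varepsilon_j/3$. Exchanging $0$ with $1$, and product with probabilistic sum, turns a circuit for a constant $c$ into one for $1-c$.

Let $B$ be the mean of the following six terms, where $v=f(1-f)$:
$$\begin{aligned}
f\sqcup(fx_r)&=f+vx_r, & f\,(f\sqcup(1-\beta))&=f-\beta v,\\
f\sqcup(\alpha f)&=f+\alpha v, & f\,(f^2\sqcup(1-\alpha))&=f-\alpha v(1+f),\\
f\sqcup(\lambda f)&=f+\lambda v, & f\,(t\sqcup(1-\lambda))&=f-\lambda f(1-t).
\end{aligned}$$
Their sum is $6f+v(x_r-\alpha f-\beta)-\lambda f(f-t)$. This gives (4) with $\kappa=\varepsilon_r/6$. ∎

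Now let $r\ge5$, so that $M\ge32$. Since cosine is 1-Lipschitz, every interval $(a,a+2\pi/M]\subseteq[0,1]$ contains a point where $\tau_M=1$. Likewise, every interval $[a,a+\pi/M]\subseteq[0,1]$ contains a zero of $\tau_M$.

Fix $t\le\frac14$. Choose $f\in(t,t+2\pi/M]$ with $\tau_M(f)=1$. Then $f\le\frac12$, and the bracket in (4) is at least $\frac12-\frac\pi8>0$. For $f>t+16/M$ the bracket is negative, because $|\tau_M|\le1$ on $[0,1]$. Hence
$$t<G_B(t)\le t+16/M\le\tfrac34 .$$

Every zero $a$ of $\tau_M$ in $[0,1]$ satisfies $B(a,a)=a$. Lemma 3.5 therefore gives
$$a_k<a_{k+1}\le a_k+20/M\qquad\text{whenever }a_k\le\tfrac14 .$$
As $a_0=0$, it follows that $a_{k+1}>a_k$ for every $k\le M/80$. The rank exceeds $2^r/80$, which proves Point 2. ∎
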